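\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\RB}{\mathrm{RB}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Fourier Egger estimator in two-sample summary-data Mendelian randomization: dominance over REgger and exact minimax risk from sparse to strong instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-sample Mendelian randomization (MR), the rerandomized Egger (REgger) estimator of Su, Ma, Yin and Wang gives asymptotically normal inference under directional pleiotropy after instrument selection. However, it commits to one selection threshold and ignores the shape of the pleiotropy distribution. We propose the Fourier Egger (FEgger) estimator, which removes both restrictions. Under the conditions of the REgger normality theorem, with two necessary repairs and several relaxations, FEgger is asymptotically normal. Its confidence interval is never longer than that of REgger, and its variance can be smaller by a power of the number of variants. We also determine the exact local asymptotic minimax risk for polygenic, strong and sparse instruments, when the pleiotropy distribution is unknown and need not have any moment. A stand-alone version of FEgger attains this risk in all three regimes without knowing which one holds. In the sparse regime, with $m$ relevant variants among $p$, the risk has a closed form, to which a variant contributes exactly when its standardized effect exceeds $\sqrt{2\log(p/m)}$.

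\medskip
\noindent\textbf{Keywords:} Fourier Egger estimator; directional pleiotropy; winner's curse; minimax risk.
\end{abstract}

\section{Introduction}

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by treating single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). In the two-sample summary-data design, the inputs are association estimates from two genome-wide association studies. A SNP is a valid IV if
\begin{itemize}
\item[A-I.] it predicts the exposure;
\item[A-II.] it is unrelated to the confounders;
\item[A-III.] it has no effect on the outcome that bypasses the exposure.
\end{itemize}

Pleiotropy violates A-III. MR-Egger regression \cite{bowden} tolerates direct effects with a nonzero mean if they are independent of instrument strength, which is the InSIDE assumption. It is nevertheless biased by noise in the SNP--exposure estimates and by the winner's curse.

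For balanced pleiotropy, the debiased inverse variance weighted estimator \cite{ye} removes the first bias, and its rerandomized version \cite{ma} removes both. Su et al.\ \cite{su} extended rerandomization to directional pleiotropy. Their main theorem states that the resulting REgger estimator is consistent and asymptotically normal when the selection threshold diverges, the selected IVs are collectively strong, and the direct effects are uniformly bounded. Liu et al.\ \cite{liu} later removed the diverging threshold and weakened the strength condition, for balanced pleiotropy. These theorems establish validity and do not say how much precision is attainable. Zhao et al.\ \cite{zhao20,zhao19} gain precision from profile scores and empirical Bayes weights, with a normal working model for balanced pleiotropy. Mode-based estimation \cite{hartwig} exploits a cluster of valid IVs, and Mo and Zhao \cite{mo} use fourth-order cumulants to estimate bi-directional effects.

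Several tools used below come from other fields. Unbiased estimation of functions of a normal mean is studied in \cite{stef}, and deconvolution kernels in \cite{sc}. Efficiency through a growing family of moments appears in \cite{fm,newey,cf}. Characteristic functions have been used for errors-in-variables regression in \cite{nghiem,benmoshe}. The closest efficiency theory known to us concerns errors in variables with normal errors \cite{br} and noiseless independent component analysis \cite{cb}. Both treat a fixed population at the root-$n$ rate. The setting of \cite{su} has two unknown latent distributions, both observed through noise, and the useful IVs may be a vanishing fraction that must be found from the same data.

In this paper, we propose the Fourier Egger (FEgger) estimator and strengthen the theorem of \cite{su} in two ways. First, FEgger is asymptotically normal and at least as precise as REgger wherever the repaired REgger normality theorem applies (Theorem~\ref{t1}). Second, we find the exact local minimax risk in three regimes of instrument strength and attain it with one estimator, without moment conditions on pleiotropy (Theorems~\ref{t2} and~\ref{t3}). Proposition~\ref{p1} shows that REgger can miss both the optimal constant and the optimal rate.

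\section{Assumptions and Notation}

There are $p$ independent SNPs with a fixed allele coding. SNP $j$ has effect $\gamma_j$ on the exposure and direct effect $\alpha_j$ on the outcome, and $\beta$ is the causal effect. We multiply all genetic effects, their estimates and their standard errors by $\sqrt n$, where $n$ is the smaller sample size. This leaves $\beta$ unchanged. All parameters may vary with $p$.

\begin{assumption}\label{a1}
$p\to\infty$, $\beta$ is bounded, and the known standard errors $\sigma_j=(\sigma_{Xj},\sigma_{Yj})$ lie in a fixed compact subset of $(0,\infty)^2$.
\end{assumption}

\begin{assumption}\label{a2}
$\hat\gamma_j=\gamma_j+\eps_j$ and $\hat\Gamma_j=\beta\gamma_j+\alpha_j+e_j$, where the errors $\eps_j\sim N(0,\sigma_{Xj}^2)$ and $e_j\sim N(0,\sigma_{Yj}^2)$ are mutually independent.
\end{assumption}

\begin{assumption}\label{a3}
The pairs $(\gamma_j,\sigma_j)$ are nonrandom. The $\alpha_j$ are independent draws from an unknown law $H_p$, and are independent of the errors.
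\end{assumption}

Assumptions~\ref{a1} and~\ref{a2} are the sampling model of \cite{su}. Assumption~\ref{a3} is how we read its InSIDE condition: given the instrument effects, the direct effects share one law. That law need not be centered, symmetric or continuous.

Let $\kappa=p^{-1}\sum_j\gamma_j^2/\sigma_{Xj}^2$ and $\varphi(t)=\E e^{it\alpha_1}$. The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive constants, and $\lesssim$ and $\asymp$ denote bounds up to constants.

\section{Method}

\subsection{Precision loss in REgger}

We first recall the estimator of \cite{su}. Fix $\eta>0$, draw independent $Z_j\sim N(0,\eta^2)$, and for a threshold $\lambda\ge0$ set
\[
S_\lambda=\{j:|\hat\gamma_j/\sigma_{Xj}+Z_j|>\lambda\},\qquad p_\lambda=|S_\lambda|,\qquad
\kappa_\lambda=p_\lambda^{-1}\sum_{j\in S_\lambda}\gamma_j^2/\sigma_{Xj}^2 .
\]
The variable $\hat\gamma_{j,\ini}=\hat\gamma_j-\sigma_{Xj}Z_j/\eta^2$ is $N\{\gamma_j,\sigma_{Xj}^2(1+\eta^{-2})\}$ and is independent of $\hat\gamma_j/\sigma_{Xj}+Z_j$. The Rao--Blackwellized quantities of \cite{ma} are
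\[
\hat\gamma_{j,\RB}=\E(\hat\gamma_{j,\ini}\mid\hat\gamma_j,j\in S_\lambda),\qquad
\hat\sigma_j^2=\sigma_{Xj}^2(1+\eta^{-2})-\Var(\hat\gamma_{j,\ini}\mid\hat\gamma_j,j\in S_\lambda).
\]
Let $w_j=\sigma_{Yj}^{-2}$. Write $\gamma_j^\circ$ and $\Gamma_j^\circ$ for $\hat\gamma_{j,\RB}$ and $\hat\Gamma_j$ minus their $w$-weighted means over $S_\lambda$. With all sums over $S_\lambda$, REgger and its variance estimator are
\begin{gather*}
\hat\beta_\RE=\hat D^{-1}\sum w_j\gamma_j^\circ\Gamma_j^\circ,\qquad
\hat D=\sum w_j(\gamma_j^{\circ2}-\hat\sigma_j^2)+\frac{\sum w_j^2\hat\sigma_j^2}{\sum w_j},\\
\hat V_\RE=\sum\hat u_j^2,\qquad
\hat u_j=\hat D^{-1}w_j\{\gamma_j^\circ\Gamma_j^\circ-\hat\beta_\RE(\gamma_j^{\circ2}-\hat\sigma_j^2)\}.
\end{gather*}
We put $\hat u_j=0$ outside $S_\lambda$.

REgger thus uses one restriction: among the selected SNPs, $\gamma_j$ is uncorrelated with $\alpha_j$. Under InSIDE, every function of $(\gamma_j,\sigma_j)$ is uncorrelated with every bounded function of $\alpha_j$, at every threshold. We now turn these further restrictions into estimating equations.

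\subsection{The FEgger estimator}

Put $K=\lceil(\log p)^{1/6}\rceil$, $L=\exp\{(\log p)^{3/4}\}$ and
\[
\mathcal T=\{k2^{-l}:k,l\in\mathbb Z,\ |k|\le K,\ 0\le l\le(\log p)^2\}.
\]
An index $f=(\lambda',\eta',s,t,\omega)$ consists of an integer threshold $0\le\lambda'\le\log p$, a noise level $\eta'\in\{1,1/2,\dots,1/K\}$, and frequencies $s,t\in\mathcal T$ and $\omega\in\mathcal T^2$. The selection probability
\[
Q_f(x)=\Phi\{(x-\lambda')/\eta'\}+\Phi\{(-x-\lambda')/\eta'\}
\]
extends to an entire function, and equals one if $\lambda'=0$. For a candidate effect $b$, define
\begin{align*}
\cE_{jf}(b)={}&Q_f\{\hat\gamma_j/\sigma_{Xj}-i(s-bt)\sigma_{Xj}\}\\
&\times\exp\{is\hat\gamma_j+it(\hat\Gamma_j-b\hat\gamma_j)+i\omega\cdot\sigma_j+\tfrac12(s-bt)^2\sigma_{Xj}^2+\tfrac12t^2\sigma_{Yj}^2\}.
\end{align*}
The quadratic terms correct measurement error, and the imaginary shift corrects the winner's curse. Indeed, Appendix~\ref{s2} shows that
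\begin{equation}\label{mean}
\E\cE_{jf}(b)=a_{jf}\,\varphi(t)\,e^{it(\beta-b)\gamma_j},\qquad
a_{jf}=q_{jf}e^{is\gamma_j+i\omega\cdot\sigma_j},\quad q_{jf}=\E Q_f(\hat\gamma_j/\sigma_{Xj}).
\end{equation}
Averaging over the selection noise in this way follows the smoothed estimator of \cite{ma}.

Let $A_{jf}$ be $\cE_{jf}$ with $t$ set to zero. Let $B_{jf}(b)$ be $\cE_{jf}(b)$ with $\lambda',s,\omega$ set to zero. Bars denote averages over all $p$ SNPs. Our estimating functions are
\[
M_f(b)=\sum_j\cE_{jf}(b)-\bar B_f(b)\sum_jA_{jf}.
\]
Take a starting value $\tilde\beta$ and a number $\hat V_0$ that measures its squared error. Define
\[
\hat d_f=-M_f'(\tilde\beta),\qquad
\hat\psi_{jf}=\cE_{jf}(\tilde\beta)-\bar B_f(\tilde\beta)A_{jf}-\bar A_f\{B_{jf}(\tilde\beta)-\bar B_f(\tilde\beta)\}.
\]
Stack real and imaginary parts over $f$ into real vectors $M(b)$, $\hat d$ and $\hat\psi_j$. Their dimension $N$ is bounded by a power of $\log p$. Let $\hat\Delta$ be the diagonal matrix whose two entries for $f$ equal $L(1+\hat n_f\hat T\hat V_0)$, where
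\[
\hat n_f=L^2+\sum_jQ_f(\hat\gamma_j/\sigma_{Xj}),\qquad \hat T=(\log p)^2+\max_j\hat\gamma_j^2 .
\]
Draw an independent standard normal vector $\zeta\in\mathbb R^N$, and set
\begin{equation}\label{onestep}
\begin{gathered}
\hat W=\sum_j\hat\psi_j\hat\psi_j^\top+\hat\Delta^2,\qquad \hat V_F=(\hat d^\top\hat W^{-1}\hat d)^{-1},\\
\hat\beta_F=\tilde\beta+\hat V_F\,\hat d^\top\hat W^{-1}\{M(\tilde\beta)+\hat\Delta\zeta\}.
\end{gathered}
\end{equation}
If $\hat d=0$, take $\hat V_F=\infty$ and $\hat\beta_F=\tilde\beta$. The ridge $\hat\Delta$ exceeds the linearization error of each equation, so it suppresses the equations that the starting value cannot support. The noise $\hat\Delta\zeta$ makes $\hat V_F$ asymptotically exact instead of conservative.

\subsection{Construction of variance estimator}

Start \eqref{onestep} from $(\tilde\beta,\hat V_0)=(\hat\beta_\RE,\hat V_\RE)$, and let $\hat v_j=\hat V_F\hat d^\top\hat W^{-1}\hat\psi_j$. Reporting whichever of $\hat\beta_\RE$ and $\hat\beta_F$ looks more precise would create a new selection problem near ties, so we interpolate. Put $\hat w=0$ if $\hat V_F\ge\hat V_\RE$, and otherwise
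\[
\hat w=\min\Big\{1,\ \frac{\hat V_\RE-\hat V_F}{\hat V_\RE+\hat V_F-2\sum_j\hat u_j\hat v_j}\Big\}.
\]
The denominator is positive because $\sum_j\hat v_j^2\le\hat V_F$. The FEgger estimator and its variance estimator are
\[
\hat\beta_\FE=(1-\hat w)\hat\beta_\RE+\hat w\hat\beta_F,\qquad \hat V_\FE=\min(\hat V_\RE,\hat V_F).
\]
The next two assumptions are needed only for the REgger starting value.

\begin{assumption}\label{a4}
In probability, $p_\lambda\to\infty$, $\kappa_\lambda\sqrt{p_\lambda}\to\infty$ and $\max_{S_\lambda}\gamma_j^2/\sum_{S_\lambda}\gamma_j^2\to0$. For some $c>0$, with probability tending to one,
\begin{equation}\label{spread}
\min_x\sum_{j\in S_\lambda}(\gamma_j-x)^2\ge c\sum_{j\in S_\lambda}\gamma_j^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{a5}
$H_p$ has mean $\mu$ and variance $\tau^2=O(1+\kappa)$, and $(\alpha_1-\mu)^2/(1+\tau^2)$ is uniformly integrable as $p$ varies.
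\end{assumption}

The normality theorem of \cite{su} assumes $\lambda\to\infty$, $\kappa_\lambda\sqrt{p_\lambda}/\lambda\to\infty$ and, on our scale, $\alpha_j^2=O(\kappa)$. Here $\lambda$ is arbitrary, the factor $\lambda$ is absent (as in \cite{liu}), and the $\alpha_j$ may be unbounded. On the other hand, \eqref{spread} and uniform integrability are not among the numbered assumptions of \cite{su}. Neither can simply be dropped. The following examples, with unit standard errors, $\lambda=\log p$ and alternating signs, satisfy those numbered assumptions.
\begin{itemize}
\item Let $\gamma_j=2\lambda\pm1/p$. The models $(\beta,\alpha_j\equiv0)$ and $(\beta+1,\alpha_j\equiv-2\lambda)$ have mean vectors at distance $p^{-1/2}$. No estimator is consistent under both.
\item Let $\beta=0$ and $\gamma_j=\pm p$. Let $\alpha_j=p$ with probability $1/p$, and $\alpha_j=0$ otherwise. With limiting probability $e^{-1}$, exactly one $\alpha_j$ is nonzero. On that event both $|\hat\beta_\RE|$ and $\hat V_\RE^{1/2}$ are $\{1+o_p(1)\}/p$, so the studentized estimator has no normal limit.
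\end{itemize}

\begin{thm}\label{t1}
Under Assumptions~\ref{a1}--\ref{a5}, there are nonrandom $V_\FE\le V_\RE\to0$ such that $\hat V_\FE/V_\FE\xrightarrow{P}1$, $\hat V_\RE/V_\RE\xrightarrow{P}1$, and
\[
\hat V_\FE^{-1/2}(\hat\beta_\FE-\beta)\xrightarrow{D}N(0,1),\qquad
\hat V_\RE^{-1/2}(\hat\beta_\RE-\beta)\xrightarrow{D}N(0,1).
\]
Thus both Wald intervals have asymptotically exact coverage, and the FEgger interval is no longer than the REgger interval in any data set.
\end{thm}

\subsection{Minimax optimality}

We describe the instruments by a number $m\le p$ of relevant SNPs and a scale $\nu$, in one of three regimes:
\begin{itemize}
\item[R1.] \emph{Polygenic:} $m=p$ and $\nu=1$.
\item[R2.] \emph{Strong:} $m=p$, $\nu\to\infty$ and $\log\nu=O(\log p)$.
\item[R3.] \emph{Sparse:} $\log m/\log p$ converges to a point of $(0,1)$, and $\nu=\sqrt{2\log(p/m)}$.
\end{itemize}
R3 uses the calibration of sparse signal detection \cite{dj}. It is the regime that calls for a diverging threshold.

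\begin{assumption}\label{a6}
One of R1--R3 holds, $\beta\to\beta_0$, and $H_p$ converges weakly to a probability law $H$. The $\gamma_j$ vanish outside a set $\mathcal P$ with $|\mathcal P|/m\to1$, which in R1 and R2 contains all SNPs. The empirical law of $(\gamma_j/\nu,\sigma_j)$ over $\mathcal P$ has bounded sixth moments and converges weakly to the law $G$ of a pair $(g,\sigma)$. In R1 and R2, $\Var(g)>0$. In R3, $G(|g|>\sigma_X)>0$ and $G(|g|=\sigma_X)=0$.
\end{assumption}

No condition is placed on $H$. To define the information, draw $(g,\sigma)\sim G$ and $\alpha\sim H$ independently. Given these, draw independent $\eps\sim N(0,\sigma_X^2)$ and $e\sim N(0,\sigma_Y^2)$. With $\iota=1$ in R1 and $\iota=0$ otherwise, set
\begin{gather*}
X=g+\iota\eps,\qquad R=\alpha+e-\beta_0\eps,\qquad v_\sigma=\sigma_Y^2+\beta_0^2\sigma_X^2,\qquad \ell=ge/\sigma_Y^2,\\
\cE(s,t,\omega)=\exp\{isX+itR+i\omega\cdot\sigma+\tfrac12(\iota s-\beta_0t)^2\sigma_X^2+\tfrac12t^2\sigma_Y^2\},\\
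\psi_{s,t,\omega}=\cE(s,t,\omega)-\varphi_H(t)\cE(s,0,\omega)-\varphi_G(s,\omega)\{\cE(0,t,0)-\varphi_H(t)\}.
\end{gather*}
Here $\varphi_G$ and $\varphi_H$ are characteristic functions. Let $\ell^*$ be the $L^2$ projection of $\ell$ on the closed span of the real and imaginary parts of all $\psi_{s,t,\omega}$. Let $\cI_H(v)\in(0,1/v]$ be the Fisher information for location of $H*N(0,v)$. Define
\begin{equation}\label{info}
I=\begin{cases}\E(\ell^{*2})&\text{in R1 and R2},\\[2pt]
\E\big[g^2\,1\{|g|>\sigma_X\}\,\cI_H(v_\sigma)\big]&\text{in R3}.\end{cases}
\end{equation}
Gaussian integration by parts in $e$ gives
\begin{equation}\label{stein}
\E(\ell\psi_{s,t,\omega})=it\varphi_H(t)\,\E[g\{e^{isg+i\omega\cdot\sigma}-\varphi_G(s,\omega)\}].
\end{equation}
If $\Var(g)>0$, this is nonzero for $\omega=0$ and small $s,t\ne0$. Hence $0<I<\infty$ in every regime.

Without moments, REgger is not a reliable starting value. The \emph{stand-alone} FEgger estimator $(\hat\beta^*,\hat V^*)$ is therefore $(\hat\beta_F,\hat V_F)$ computed from another start. Let $\tilde\beta$ be the smallest minimizer over $|b|\le K$ of
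\[
\max\{|M_f(b)|/\hat n_f^{1/2}:\ |s|\le1,\ |t|\le1,\ \omega=0\}.
\]
Let $\hat V_0=\hat m^{-3/5}/\hat T$, where, with $k$ ranging over the integers in $[0,\log p]$,
\[
\hat m=1\vee\max_k\big[\#\{j:|\hat\gamma_j|>k\sigma_{Xj}\}-4p\Phi(-k)\big].
\]
This construction uses none of $m,\nu,G,H$, nor the regime. Write $T=(\log p)^2+\max_j\gamma_j^2$.

\begin{thm}\label{t2}
Under Assumptions~\ref{a1}--\ref{a3} and~\ref{a6}, there is a nonrandom $V^*$ such that $\hat V^*/V^*\xrightarrow{P}1$,
\[
(\hat V^*)^{-1/2}(\hat\beta^*-\beta)\xrightarrow{D}N(0,1),\qquad \limsup m\nu^2V^*\le1/I .
\]
If Assumptions~\ref{a4} and~\ref{a5} also hold and $TV_\RE=O(m^{-1/2-c})$ for some $c>0$, then also $\limsup m\nu^2V_\FE\le1/I$.
\end{thm}

The sixth moments give $T\lesssim\nu^2m^{1/3}$, so the last condition holds whenever $V_\RE\lesssim1/(m\nu^2)$.

For the converse, fix $(m,\nu)$ and $(\beta_0,G,H)$ as in Assumption~\ref{a6}. Let $\mathcal N_p(\delta)$ contain the parameter configurations of our model for which $|\beta-\beta_0|$, $\big||\mathcal P|/m-1\big|$, and the Prokhorov distances from $H_p$ to $H$ and from the empirical law on $\mathcal P$ to $G$ are all at most $\delta$. We also require $\gamma_j=0$ outside $\mathcal P$ and $|\mathcal P|^{-1}\sum_{\mathcal P}(\gamma_j/\nu)^6\le\E g^6+\delta$.

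\begin{thm}\label{t3}
Let $\mathcal L\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$, and let $Z\sim N(0,1)$. In each of R1--R3,
\begin{align*}
&\lim_{\delta\downarrow0}\liminf_{p\to\infty}\ \inf_{\hat b}\ \sup_{\mathcal N_p(\delta)}\E\mathcal L\{\nu\sqrt m(\hat b-\beta)\}\\
&\qquad=\lim_{\delta\downarrow0}\limsup_{p\to\infty}\ \sup_{\mathcal N_p(\delta)}\E\mathcal L\{\nu\sqrt m(\hat\beta^*-\beta)\}
=\E\mathcal L(I^{-1/2}Z).
\end{align*}
The infimum is over all estimators, including randomized ones.
\end{thm}

\section{Comparison with REgger}

We use common standard errors to keep the formulas short.

\begin{prop}\label{p1}
Suppose $\sigma_j=(\sigma_X,\sigma_Y)$ for all $j$. In (a)--(c), let Assumptions~\ref{a1}--\ref{a6} hold and let $\tau_H^2\le\infty$ be the variance of $H$.
\begin{itemize}
\item[(a)] In R2, $I=\Var(g)\,\cI_H(v_\sigma)$. In R1 with $\beta_0=0$, $I=\Var\{\E(g\mid X)\}\,\cI_H(\sigma_Y^2)$.
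\item[(b)] In R1 and R2, $\liminf m\nu^2V_\RE\ge(\sigma_Y^2+\tau_H^2)/\Var(g)$. In R1 with $\lambda\to\infty$, $pV_\RE\to\infty$.
\item[(c)] In R3, whatever the threshold,
\[
\liminf m\nu^2V_\RE\ge\frac{\sigma_Y^2+\tau_H^2}{\E\big[g^2\,1\{|g|\ge\sqrt{1+\eta^2}\,\sigma_X\}\big]}.
\]
\item[(d)] Let $\sigma_X=\sigma_Y=1$, $\lambda=\log p$ and $\gamma_j=(-1)^jp^{1/5}$. Let $H_p$ be the equal mixture of a point mass at zero and the uniform law on $[0,p^{1/5}]$. Then Assumptions~\ref{a1}--\ref{a5} and those of \cite{su} hold, and
\[
V_\RE\asymp p^{-1},\qquad V_\FE=O(p^{-7/5}).
\]
\end{itemize}
\end{prop}

There are two separate gains. The first comes from the shape of $H$. If $H$ has an atom of mass $q$, then $\cI_H(v)\ge2q^2/(\pi v)$. Hence the minimax variance stays bounded however large the other direct effects become, while that of REgger grows with $\tau_H^2$.

The second gain comes from selection. In R1, a diverging threshold loses the optimal rate. In R3, a fixed $\eta$ raises the effective threshold by the factor $\sqrt{1+\eta^2}$. If $|g|/\sigma_X$ lies strictly between $1$ and $\sqrt{1+\eta^2}$ almost surely, the bound in (c) is infinite although $1/I$ is finite.

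\section{Discussion}

FEgger keeps the corrections that make REgger valid and applies them to a growing family of restrictions implied by InSIDE. It never loses first-order precision to REgger, and its stand-alone version is locally minimax for polygenic, strong and sparse instruments.

The results have several limits. First, FEgger uses full independence over all SNPs, so it may be more sensitive than REgger to departures from InSIDE. Second, we give no minimax constant when all effects shrink to zero or lie below the sparse threshold. Only Theorem~\ref{t1} covers those designs. Third, the neighborhoods in Theorem~\ref{t3} contain laws with polynomial tails, and we do not claim optimality when $H$ is known to have light tails. Finally, $K$, $L$ and the frequency grid were chosen for the proofs. We report no simulations, and practical use would need a smaller, tuned set of equations.

\appendix
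\renewcommand{\thesection}{S.\arabic{section}}

\section{Linearization of REgger}\label{s1}

\begin{lem}\label{l1}
Under Assumptions~\ref{a1}--\ref{a5}, there are centered variables $u_j$, each a function of $(\alpha_j,\eps_j,e_j,Z_j)$, that satisfy Lindeberg's condition and for which $V_\RE:=\sum_j\E u_j^2\to0$ and
\[
\hat\beta_\RE-\beta=\sum_ju_j+o_p(V_\RE^{1/2}),\qquad \sum_j(\hat u_j-u_j)^2=o_p(V_\RE),\qquad \hat V_\RE/V_\RE\xrightarrow{P}1 .
\]
\end{lem}

The decomposition follows \cite{su}. Moment bounds of the kind in Step 3 were obtained in \cite{liu}.

\begin{proof}
\emph{Step 1: nonrandom normalization.} Let $z_j=|\gamma_j|/\sigma_{Xj}$ and $q_j=P(j\in S_\lambda)=q(z_j)$. The function $q$ is nondecreasing, and $\sum_jq_j\to\infty$. Fix $\epsilon\in(0,1/2)$. Let $x^*$ be the largest $x$ with $\sum_{\gamma_j^2\ge x}q_j\ge\epsilon$, and let $\mathcal A=\{j:\gamma_j^2\le x^*\}$. Then $\sum_{j\notin\mathcal A}q_j<\epsilon$. Also $x^*>0$ eventually, since otherwise $\kappa_\lambda=0$ with probability at least $1-\epsilon$.

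With probability at least $1-e^{-\epsilon}$ we have $\max_{S_\lambda}\gamma_j^2\ge x^*$, and then
\[
\frac{\sum_{S_\lambda}\gamma_j^2}{\max_{S_\lambda}\gamma_j^2}\le\frac1{x^*}\sum_{S_\lambda\cap\mathcal A}\gamma_j^2+|S_\lambda\setminus\mathcal A|.
\]
The left side diverges in probability, so the mean of the right side diverges. Let $\epsilon\to0$ slowly. Then $P(S_\lambda\subset\mathcal A)\to1$ and
\[
\max_{\mathcal A}\gamma_j^2=o(D_0),\qquad D_0:=\sum_{\mathcal A}q_j\gamma_j^2 .
\]
From now on, sums in this proof run over $\mathcal A$, and $1_j=1\{j\in S_\lambda\}$. Put
\[
m_\lambda=\sum q_j,\qquad \gamma^*=\frac{\sum q_jw_j\gamma_j}{\sum q_jw_j},\qquad c_j=\gamma_j-\gamma^*,\qquad D=\sum q_jw_jc_j^2 .
\]
By Chebyshev's inequality, $p_\lambda/m_\lambda$ and $\sum1_j\gamma_j^2/D_0$ tend to one in probability. Thus $D_0/\sqrt{m_\lambda}\to\infty$. Since $\gamma^{*2}\lesssim D_0/m_\lambda$, we have $\max c_j^2=o(D_0)$. Clearly $D\lesssim D_0$, while \eqref{spread} and Markov's inequality give $D\gtrsim D_0$.

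\emph{Step 2: $\kappa\lesssim1+D_0/m_\lambda$.} Because $q$ is nondecreasing, Chebyshev's sum inequality bounds the average of $z_j^2$ over $\mathcal A$ by $CD_0/m_\lambda$. For the other SNPs, take $z_0^2=C'D_0/m_\lambda$ with $C'$ so large that the SNPs with $z_j\le z_0$ carry at least half of $m_\lambda$. Then $q(z_0)\ge m_\lambda/(2p)$.

If $j\notin\mathcal A$, then $q_j<1/2$ and so $z_j<\lambda$. If also $z_j>z_0$, the inequality $\Phi(-a-b)\le\Phi(-a)e^{-b^2/2}$ for $a,b\ge0$ gives
\[
q(z_0)\le2q_j\exp\{-(z_j-z_0)^2/(2+2\eta^2)\}.
\]
Hence $(z_j-z_0)^2\lesssim pq_j/m_\lambda$. Summing over such $j$ proves the claim.

\emph{Step 3: moments after selection.} Let $x_j=\hat\gamma_{j,\RB}-\gamma_j$, $y_j=x_j^2-\hat\sigma_j^2$ and $\eps_j'=\hat\gamma_{j,\ini}-\gamma_j$. Given selection, $x_j$ and $y_j$ are the conditional expectations of $\eps_j'$ and $\eps_j'^2-\E\eps_j'^2$ given $\hat\gamma_j$. Since $\eps_j'$ is independent of selection, both are centered given selection. By Jensen's inequality, their moments of each order are bounded uniformly in $j$ and $\lambda$.

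For a lower bound, write
\[
\hat\gamma_j=\frac{\eta^2\hat\gamma_{j,\ini}+(\hat\gamma_j+\sigma_{Xj}Z_j)}{1+\eta^2}.
\]
Integration by parts in $\eps_j'$ gives $\E\{x_jh(\hat\gamma_j)\mid1_j=1\}=\sigma_{Xj}^2\E\{h'(\hat\gamma_j)\mid1_j=1\}$ for Lipschitz $h$. One tail of the selection event has conditional probability at least $1/2$. Given that tail, $\Var(\hat\gamma_j)\le\sigma_{Xj}^2$, because conditioning a normal variable on a half-line reduces its variance. So some interval of length $4\sigma_{Xj}$ has probability at least $3/8$ given selection. Take $h'$ to be its indicator, with $|h|\le2\sigma_{Xj}$. This yields $\E(x_j^2\mid1_j=1)\ge9\sigma_{Xj}^2/256$.

\emph{Step 4: the linear term.} Let $\rho_j=\alpha_j-\mu+e_j$, which is independent of $(1_j,x_j,y_j)$. Define
\[
U_j=1_jw_j\{(c_j+x_j)\rho_j-\beta(c_jx_j+y_j)\},\qquad u_j=U_j/D,\qquad V_U=\sum\E U_j^2,
\]
with $u_j=0$ outside $\mathcal A$. The $U_j$ are centered, and Step 3 gives
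\begin{equation}\label{vu}
V_U\asymp(1+\tau^2)(D_0+m_\lambda),\qquad V_U\ge\sum q_jw_j^2c_j^2(\sigma_{Yj}^2+\tau^2).
\end{equation}
By Step 2, $V_\RE=V_U/D^2\lesssim m_\lambda^{-1}+m_\lambda/D_0^2\to0$. Moreover,
\[
U_j^2\lesssim1_j(1+\tau^2)(1+c_j^2)\big\{(1+x_j^2)\rho_j^2/(1+\tau^2)+x_j^2+y_j^2\big\}.
\]
The factor in braces is uniformly integrable given selection, and $\max(1+c_j^2)=o(D_0+m_\lambda)$. This proves Lindeberg's condition, which in turn gives $\sum U_j^2/V_U\xrightarrow{P}1$.

\emph{Step 5: remainders.} Put $\tilde c_j=c_j+x_j$ and $\tilde\rho_j=\rho_j-\beta x_j$. Their weighted means over $S_\lambda$ satisfy
\[
\bar c^2=O_p\{(D_0+m_\lambda)/m_\lambda^2\},\qquad \bar\rho^2=O_p\{(1+\tau^2)/m_\lambda\}.
\]
Expanding the definitions gives
\begin{align*}
\hat D&=\sum1_jw_j(c_j^2+2c_jx_j+y_j)-\bar c^2\sum1_jw_j+O_p(1)=D\{1+o_p(1)\},\\
\hat D(\hat\beta_\RE-\beta)&=\sum U_j-\bar c\bar\rho\sum1_jw_j+O_p(1)=\sum U_j+o_p(V_U^{1/2}),\\
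\hat D\hat u_j-U_j&=-1_jw_j\big[\bar c\tilde\rho_j+\bar\rho(\tilde c_j-\bar c)+(\hat\beta_\RE-\beta)\{(\tilde c_j-\bar c)^2-\hat\sigma_j^2\}\big].
\end{align*}
In the last line, the first two terms have sums of squares $O_p(V_U/m_\lambda)$. The third has sum of squares
\[
O_p(V_U/D^2)\,O_p(D_0\max c_j^2+m_\lambda+m_\lambda\bar c^4)=o_p(V_U).
\]
All assertions follow.
\end{proof}

\section{Expansion of the Fourier step}\label{s2}

Write $\tO(x)$ for $O_p(e^{CK^4}x)$ with some constant $C$. For every $C$, $e^{CK^4}=o(L)$, and $L=p^{o(1)}$. Powers of $N$ and $\log p$ are absorbed in $\tO$. Hence bounds obtained from Markov's inequality hold for all $f$ simultaneously.

Take $Z\sim N(0,\eta'^2)$, and form $\hat\gamma_{j,\ini}$ from $Z$ and $\eta'$. For real $y$, completing the square gives
\[
\E\big[1\{|x+Z|>\lambda'\}\,e^{-yZ/\eta'^2-y^2/(2\eta'^2)}\big]=Q_f(x-y).
\]
Both sides are entire in $y$. With $u=s-bt$ and $y=iu\sigma_{Xj}$, we obtain
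\[
\cE_{jf}(b)=\E_Z\Big[1\{|\hat\gamma_j/\sigma_{Xj}+Z|>\lambda'\}\,
e^{iu\hat\gamma_{j,\ini}+it\hat\Gamma_j+i\omega\cdot\sigma_j+u^2\sigma_{Xj}^2(1+\eta'^{-2})/2+t^2\sigma_{Yj}^2/2}\Big].
\]
Unconditionally, the indicator is independent of the exponential. This proves \eqref{mean}. With Jensen's inequality it also gives, for $k=0,1,2$ and $l=1,2$,
\begin{equation}\label{env}
\sup_b|\cE_{jf}(b)|\le e^{CK^4},\qquad \E\sup_b|\partial_b^k\cE_{jf}(b)|^l\le e^{CK^4}q_{jf}T^{kl/2}.
\end{equation}
The suprema are over any range on which $|s-bt|\lesssim K$. For $k=0$, the factor $e^{CK^4}$ can be replaced by a constant when $s,t,b$ and $1/\eta'$ are bounded.

Define
\[
\psi_{jf}=\cE_{jf}(\beta)-\varphi(t)A_{jf}-\bar a_f\{B_{jf}(\beta)-\varphi(t)\},\qquad
d_f=it\varphi(t)\sum_j(a_{jf}-\bar a_f)\gamma_j,
\]
and stack them as before. The $\psi_j$ are independent, and they are centered by \eqref{mean}. Let $\Psi=\sum_j\psi_j$, $\Omega=\Var(\Psi)$ and $n_f=\E\hat n_f\lesssim p$. Given a nonrandom $V>0$, put
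\[
\Delta_\varrho=\operatorname{diag}\{L(1+\varrho n_fTV)\},\qquad W_\varrho=\Omega+\Delta_\varrho^2,\qquad W=W_1,\qquad J=d^\top W^{-1}d .
\]
If $J>0$, let $v_j=J^{-1}d^\top W^{-1}\psi_j$ for $j\ge1$, and $v_0=J^{-1}d^\top W^{-1}\Delta_1\zeta$. Then $\sum_{j\ge0}\E v_j^2=1/J$.

\begin{lem}\label{l2}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose $V\to0$, $\tilde\beta-\beta=O_p(V^{1/2})$ and $\hat V_0/V\xrightarrow{P}1$.
\begin{itemize}
\item[(a)] If $JV\to0$, then $\hat V_F/V\xrightarrow{P}\infty$.
\item[(b)] If $\liminf JV>0$, then $J\hat V_F\xrightarrow{P}1$, $\max_{j\ge1}|v_j|\le e^{CK^4}L^{-1}J^{-1/2}$, and
\[
\hat\beta_F-\beta=\sum_{j\ge0}v_j+o_p(J^{-1/2}),\qquad \sum_{j\ge1}(\hat v_j-v_j)^2=o_p(1/J).
\]
In particular, $J^{1/2}(\hat\beta_F-\beta)\xrightarrow{D}N(0,1)$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: errors in each equation.} We have the identity
\[
M_f(\beta)-\Psi_f=-\{\bar B_f(\beta)-\varphi(t)\}\sum_j(A_{jf}-a_{jf}).
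\]
By \eqref{mean}, \eqref{env} and independence, this is $\tO(\sqrt{n_f/p})$, and
\[
M_f'(\beta)+d_f=\tO(\sqrt{n_fT}),\qquad \sup_{|b-\beta|\le1}|M_f''(b)|=\tO(n_fT).
\]
Also $\bar B_f(\tilde\beta)-\varphi(t)=\tO(p^{-1/2}+\sqrt{TV})$, $\bar A_f-\bar a_f=\tO(\sqrt{n_f}/p)$ and $p|\bar a_f|^2\le n_f$. With the mean value theorem, these give $\sum_j|\hat\psi_{jf}-\psi_{jf}|^2=\tO(1+n_fTV)$. By Taylor's formula, each of
\[
M_f(\tilde\beta)+\hat d_f(\tilde\beta-\beta)-\Psi_f,\qquad V^{1/2}(\hat d_f-d_f),\qquad \Big(\sum_j|\hat\psi_{jf}-\psi_{jf}|^2\Big)^{1/2}
\]
is therefore $\tO(1+n_fTV)$.

Write $\|x\|_*=\|W^{-1/2}x\|\le\|\Delta_1^{-1}x\|$. Then
\begin{equation}\label{errs}
\|M(\tilde\beta)+\hat d(\tilde\beta-\beta)-\Psi\|_*+V^{1/2}\|\hat d-d\|_*+\Big(\sum_j\|\hat\psi_j-\psi_j\|_*^2\Big)^{1/2}=\tO(1/L).
\end{equation}
Moreover $\|\psi_j\|_*\le e^{CK^4}/L$, which gives the bound on $|v_j|$.

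\emph{Step 2: the weight matrix.} We have $\sum_j\E\|\psi_j\|_*^2\le N$. The expected squared Frobenius norm of $W^{-1/2}(\sum_j\psi_j\psi_j^\top-\Omega)W^{-1/2}$ is thus at most $\sum_j\E\|\psi_j\|_*^4\le e^{CK^4}/L^2$. Since $\Var(\hat n_f)\le n_f$ and $n_f\ge L^2$, we have $\hat n_f/n_f=1+\tO(1/L)$. Since $\max_j|\eps_j|=O_p(\sqrt{\log p})$, we have $\hat\varrho:=\hat T\hat V_0/(TV)\xrightarrow{P}1$. Together with \eqref{errs}, these give
\begin{equation}\label{gram}
\|W^{-1/2}(\hat W-W_{\hat\varrho})W^{-1/2}\|+\|(\hat\Delta-\Delta_{\hat\varrho})\zeta\|_*=\tO(1/L).
\end{equation}
Thus $W^{-1/2}\hat WW^{-1/2}$ differs from the identity by $o_p(1)$ in operator norm. Consequently
\[
\hat V_F^{-1/2}=\{1+o_p(1)\}\{J^{1/2}+o_p(V^{-1/2})\}.
\]
This proves (a) and the first claim of (b).

In case (b), it also follows that $\|W^{1/2}(\hat V_F\hat W^{-1}\hat d-J^{-1}W^{-1}d)\|=o_p(J^{-1/2})$. The operator norm of $W^{-1/2}\sum_j\psi_j\psi_j^\top W^{-1/2}$ is at most $1+o_p(1)$. With \eqref{errs}, this proves the claim about $\hat v_j$.

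\emph{Step 3: the estimated ridge.} Let $F(\varrho)=d^\top W_\varrho^{-1}(\Psi+\Delta_\varrho\zeta)$. Since $\|\Psi\|_*+\|\Delta_{\hat\varrho}\zeta\|_*=O_p(\sqrt N)$, equations \eqref{onestep}, \eqref{errs} and \eqref{gram} give
\[
\hat V_F^{-1}(\hat\beta_F-\beta)=F(\hat\varrho)+\tO(J^{1/2}/L).
\]
With $\dot\Delta=\partial_\varrho\Delta_\varrho$,
\[
F'(\varrho)=-2d^\top W_\varrho^{-1}\Delta_\varrho\dot\Delta W_\varrho^{-1}(\Psi+\Delta_\varrho\zeta)+d^\top W_\varrho^{-1}\dot\Delta\zeta .
\]
For $\varrho\in[1/2,2]$, the positive semidefinite matrices $\Delta_\varrho\dot\Delta$, $\dot\Delta^2$ and $W$ are bounded by $CW_\varrho$, and $\Psi+\Delta_\varrho\zeta$ has covariance $W_\varrho$. Hence $\E F'(\varrho)^2\lesssim J$. Integration gives
\[
\E\sup_{|\varrho-1|\le\epsilon}|F(\varrho)-F(1)|\lesssim\epsilon J^{1/2}\qquad(0<\epsilon\le1/2).
\]
Therefore $F(\hat\varrho)=F(1)+o_p(J^{1/2})$, which is the stated expansion. Normality follows from Lindeberg's theorem, because $v_0$ is an independent normal variable.
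\end{proof}

\section{Proof of Theorem~\ref{t1}}

The claims about REgger follow from Lemma~\ref{l1}. Apply Lemma~\ref{l2} with $V=V_\RE$, and set $V_\FE=\min(V,1/J)$. It suffices to consider subsequences on which $(JV)^{-1/2}\to y\in[0,\infty]$. On each, Lemma~\ref{l2} gives $\hat V_\FE/V_\FE\xrightarrow{P}1$. If $y>1$, then $P(\hat w=0)\to1$ and we are done.

Let $y\le1$. Pass to a subsequence on which $(J/V)^{1/2}\sum_j\E u_jv_j\to\rho\in[-1,1]$. The variance of $\sum_ju_jv_j$ is $o(V/J)$, by the bound on $|v_j|$. The two lemmas and the Cauchy--Schwarz inequality then give $(J/V)^{1/2}\sum_j\hat u_j\hat v_j\xrightarrow{P}\rho$. By Lindeberg's theorem,
\[
Y_1=V^{-1/2}(\hat\beta_\RE-\beta),\qquad Y_2=J^{1/2}(\hat\beta_F-\beta)
\]
converge jointly to a centered normal pair with unit variances and correlation $\rho$.

If $y=\rho=1$, then $Y_1-Y_2=o_p(1)$, and the result holds for any weight in $[0,1]$. Otherwise, the formula for $\hat w$ gives
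\[
(1-\hat w)(JV)^{1/2}\xrightarrow{P}k:=\frac{2(y-\rho)_+}{1+y^2-2\rho y},\qquad \hat w\xrightarrow{P}1-ky .
\]
Thus $J^{1/2}(\hat\beta_\FE-\beta)=kY_1+(1-ky)Y_2+o_p(1)$. The limit is normal with variance
\[
1+k^2(1+y^2-2\rho y)-2k(y-\rho)=1 .
\]
Since $JV_\FE\to1$, the theorem follows. \qed

\section{Proof of Theorem~\ref{t2}}

\emph{Step 1: the equations recover $I$.} We show that
\begin{equation}\label{Jbound}
TV=O(m^{-1/2-c})\quad\text{implies}\quad\liminf J/(m\nu^2)\ge I .
\end{equation}
For every vector $x\ne0$,
\begin{equation}\label{var}
J\ge\frac{(x^\top d)^2}{x^\top\Omega x+\|\Delta_1x\|^2}.
\end{equation}
Every number with modulus in $[p^{-C},K]$ is approximated in $\mathcal T$ with relative error at most $1/K$. So, given finitely many real triples $(s,t,\omega)$, we can choose grid frequencies with $(\nu s_p,t_p,\omega_p)\to(s,t,\omega)$.

In R1 and R2, take $\lambda'=0$. The summands are bounded and continuous, so weak convergence shows that the chosen block of $\Omega/m$ tends to the covariance matrix of the real and imaginary parts of the $\psi_{s,t,\omega}$. By uniform integrability and \eqref{stein}, $d_f/(m\nu)\to\E(\ell\psi_{s,t,\omega})$. Since $n_f\lesssim m$, the chosen entries of $\Delta_1$ are $o(\sqrt m)$. Taking the supremum in \eqref{var} over fixed coefficients and finite sets of triples proves \eqref{Jbound}.

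In R3, choose $z>1$ with $G(|g|=z\sigma_X)=0<G(|g|>z\sigma_X)$. Take $\lambda'=\lceil z\nu\rceil$ and a fixed $\eta'$ with $1+\eta'^2<z^2$. Then
\[
\sum_{j\notin\mathcal P}q_{jf}\le p(m/p)^{z^2/(1+\eta'^2)}=o(m),\qquad n_f\lesssim m,\qquad |\bar a_f|\lesssim m/p .
\]
By \eqref{env} with constant factors, neither the SNPs outside $\mathcal P$ nor the terms containing $\bar a_f$ affect the limits of $\Omega/m$ and $d/(m\nu)$. On $\mathcal P$, the factor $Q_f$ in $\cE_{jf}$ is bounded. It tends in probability to one or zero when $|\gamma_j|/(\nu\sigma_{Xj})$ has a limit above or below $z$, respectively. The preceding argument thus applies with $\psi_{s,t,\omega}$ replaced by
\[
1\{|g|>z\sigma_X\}\,e^{isg+i\omega\cdot\sigma}\{e^{itR+t^2v_\sigma/2}-\varphi_H(t)\}.
\]
By uniqueness of Fourier transforms, these span a dense subset of the square-integrable functions of $(g,\sigma,R)$ that vanish for $|g|\le z\sigma_X$ and are centered given $(g,\sigma)$. Now $\E(e/\sigma_Y^2\mid g,\sigma,R)$ is the location score of $H*N(0,v_\sigma)$ at $R$. Hence the projection of $\ell$ has squared norm $\E[g^21\{|g|>z\sigma_X\}\cI_H(v_\sigma)]$. Letting $z\downarrow1$ proves \eqref{Jbound}.

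Since $V_\FE\le1/J$, this proves the last assertion of the theorem.

\emph{Step 2: the stand-alone starting value.} For $|s|,|t|\le1$ and $\omega=0$, let
\[
M_f^0(b)=\varphi(t)\sum_j(a_{jf}-\bar a_f)e^{it(\beta-b)\gamma_j},
\]
so that $M_f^0(\beta)=0$. Apply Bernstein's inequality to the three sums in $M_f(b)$ on a grid of mesh $p^{-C}$ in $[-K,K]$, and use the derivative bound in \eqref{env} between grid points. This gives $\sup_{|b|\le K}|M_f(b)-M_f^0(b)|=\tO(\sqrt{n_f})$. By the definition of $\tilde\beta$, we obtain $M_f^0(\tilde\beta)=\tO(\sqrt{n_f})$ for all these $f$.

Use $(\lambda',\eta')$ from Step 1, so that $n_f\lesssim m$. Put $g_j=\gamma_j/\nu$, $x=s\nu$ and $y=t\nu(\beta-b)$. For $|x|,|y|\le1$, the value of $M_f^0(b)$ at frequency $s$ minus its value at frequency zero is
\[
\varphi(t)\sum_jq_{jf}(e^{ixg_j}-1)\Big(e^{iyg_j}-\frac1p\sum_ke^{iyg_k}\Big)=-\varphi(t)\,mxy\,\{c_p+O(|x|+|y|)\}.
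\]
Here $c_p=m^{-1}\sum_jq_{jf}g_j(g_j-\bar g)$. It tends to $\Var(g)>0$ in R1 and R2, and to $\E[g^21\{|g|>z\sigma_X\}]>0$ in R3.

By tightness of $H_p$, there is $t_0>0$ with $|\varphi(t)|\ge1/2$ for $|t|\le t_0$. Fix a small $c$. Choose $s=2^{-l}$ with $c/2<x\le c$, and the largest $t=2^{-l'}\le\min(t_0,1)$ with $|y|\le c$. Both lie in $\mathcal T$ for large $p$. The displayed difference then has modulus at least $c'm\min(1,\nu|b-\beta|)$. Consequently
\[
\nu|\tilde\beta-\beta|=\tO(m^{-1/2}).
\]

\emph{Step 3: the ridge scale.} Let $\mu_k$ be the mean of the $k$th count in $\hat m$, and let $m^*=\max_k\{\mu_k-4p\Phi(-k)\}$. Since $\mu_k\le2p\Phi(-k)+|\mathcal P|$, we have $m^*\le|\mathcal P|$. Also $m^*\gtrsim m$. In R3, this follows by taking $k=\lceil z\nu\rceil$. In R1 and R2, we have $\mu_k\ge cp\Phi(c-k)$, and a large fixed $k$ suffices.

By Chebyshev's inequality, with probability tending to one every count is within $\sqrt{\mu_k}\log p$ of its mean. On this event, the terms with $2p\Phi(-k)\ge4m$ are negative, and the others differ from their means by $o(m)$. Hence $\hat m/m^*\xrightarrow{P}1$.

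Take $V=(m^*)^{-3/5}/T$. Then $V\to0$ and $\hat V_0/V\xrightarrow{P}1$. Since $T\lesssim\nu^2m^{1/3}$, Step 2 gives $(\tilde\beta-\beta)^2=o_p(V)$. Also \eqref{Jbound} applies, so $JV\gtrsim m^{1/15}$. Lemma~\ref{l2}(b) completes the proof, with $V^*=1/J$. \qed

\section{Proof of Theorem~\ref{t3}}

Any sequence of configurations in $\mathcal N_{p_k}(\delta_k)$ with $p_k\to\infty$ and $\delta_k\to0$ satisfies Assumption~\ref{a6}. Theorem~\ref{t2} applies along such sequences, so the risk of $\hat\beta^*$ is at most the stated value.

For the lower bound, we build one-parameter submodels near $(G,H)$ whose information is at most about $I$. The main device is to smooth both latent laws with a kernel that has polynomial tails and a compactly supported Fourier transform.

\emph{Step 1: the kernel.} Let $k$ be the convolution of the standard normal density with the density proportional to $(\sin u/u)^8$. Then $k$ is even, $k(u)\asymp(1+|u|)^{-8}$, and its Fourier transform vanishes outside $[-8,8]$. For a fixed small $h>0$, let $k_h(u)=k(u/h)/h$, with Fourier transform $\hat k_h$.

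Choose a smooth, even, compactly supported $\chi$ that equals one on $[-8/h,8/h]$. Let $k_{h,v}$ be the convolution of $k_h$ with the Schwartz function whose transform is $\chi(s)e^{vs^2/2}$. Since $k_h(u-x)\le C_h(1+|x|)^8k_h(u)$, we have, uniformly for bounded $v\ge0$,
\begin{equation}\label{kernel}
\int e^{isu}k_{h,v}(u)\,du=\hat k_h(s)e^{vs^2/2},\qquad |k_{h,v}(u-x)|\le C_h(1+|x|)^8k_h(u).
\end{equation}
Add independent $\xi,\xi'\sim k_h$ to the variables that define \eqref{info}. Set
\[
g'=g+\xi,\qquad \alpha'=\alpha+\xi',\qquad \mathcal O=(X+\xi,R+\xi',\sigma),\qquad \mathcal O_\nu=(g'+\eps/\nu,R+\xi',\sigma).
\]

\emph{Step 2: least favorable directions in R1 and R2.} Let $\ell^\perp=\ell-\ell^*$. It is centered and orthogonal to every $\psi_{s,t,\omega}$, so
\begin{equation}\label{orth}
\E\{\ell^\perp\cE(s,t,\omega)\}=\varphi_H(t)\E\{\ell^\perp\cE(s,0,\omega)\}+\varphi_G(s,\omega)\E\{\ell^\perp\cE(0,t,0)\}.
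\end{equation}
Define
\[
a_G=\E\Big\{\ell^\perp\frac{k_{h,\iota\sigma_X^2}(g'-X)}{k_h(\xi)}\ \Big|\ g',\sigma\Big\},\qquad
a_H=\E\Big\{\ell^\perp\frac{k_{h,v_\sigma}(\alpha'-R)}{k_h(\xi')}\ \Big|\ \alpha'\Big\}.
\]
By \eqref{kernel}, both ratios are bounded by $C_h(1+|\eps|+|e|)^8$. The conditional Cauchy--Schwarz inequality therefore gives $a_G,a_H\in L^2$. Integrating out $\xi$ and $\xi'$ gives
\[
\E(a_Ge^{isg'+i\omega\cdot\sigma})=\hat k_h(s)\E\{\ell^\perp\cE(s,0,\omega)\},\qquad
\E(a_He^{it\alpha'})=\hat k_h(t)\E\{\ell^\perp\cE(0,t,0)\}.
\]
In particular, both are centered.

The variable $\cE'=\cE(s,t,\omega)e^{is\xi+it\xi'}$ has conditional mean $e^{isg'+it\alpha'+i\omega\cdot\sigma}$ given $(g',\alpha',\sigma)$. Multiplying \eqref{orth} by $\hat k_h(s)\hat k_h(t)$ thus yields
\[
\E\{(\ell^\perp-a_G-a_H)\cE'\}=0\quad\text{for all }s,t,\omega .
\]
Now $\cE'$ is $e^{i(s,t,\omega)\cdot\mathcal O}$ times a positive function of $(s,t,\sigma)$. Fourier uniqueness in $\omega$ removes that factor. Fourier uniqueness in all variables then gives $\E(\ell^\perp-a_G-a_H\mid\mathcal O)=0$. Hence
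\[
\Lambda:=g'e/\sigma_Y^2-a_G-a_H\quad\text{satisfies}\quad \E(\Lambda\mid\mathcal O)=\E(\ell^*+\xi e/\sigma_Y^2\mid\mathcal O).
\]
Replace $a_G$ and $a_H$ by bounded centered functions of the same arguments, within $h$ in $L^2$. Then, with $C$ independent of $h$,
\begin{equation}\label{lf}
\|\E(\Lambda\mid\mathcal O)\|_2\le I^{1/2}+Ch .
\end{equation}
In R3, we define $\Lambda$ with $a_G=a_H=0$.

\emph{Step 3: the submodel.} Make each SNP relevant independently with probability $m/p$. For small $\theta$, draw $(g',\sigma)$ for a relevant SNP from its law tilted by $1-\theta a_G$, and put $\gamma=\nu g'$. For any other SNP, put $\gamma=0$ and $\Lambda=0$, and draw $\sigma$ from its marginal under $G$. Draw all direct effects from the law of $\alpha'$ tilted by $1-\theta a_H$. Finally, let $\beta=\beta_0+\theta/\nu$ with $\theta=u/\sqrt m$.

Fix $\delta>0$ and take $h$ small. For each fixed $u$, the resulting configuration lies in $\mathcal N_p(\delta)$ with probability tending to one. This follows from the law of large numbers at $u=0$ and contiguity of the bounded tilts. Since $\mathcal L$ is bounded, the supremum risk over $\mathcal N_p(\delta)$ is at least the submodel risk minus $o(1)$.

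The data for one SNP are equivalent to $\mathcal D=(\hat\gamma/\nu,\hat\Gamma-\beta_0\hat\gamma,\sigma)$. For a relevant SNP, this is $\mathcal O_\nu$ with $e$ shifted by $\theta g'$. Replacing the shift by $\theta g'1\{|\theta g'|\le1\}$ changes the joint law by $O(m\theta^6)=o(1)$ in total variation. After this replacement, the likelihood ratio of the latent variables of a relevant SNP, including the shifted $e$, is $1+\theta\Lambda$ plus a remainder of $L^2$ norm $O(\theta^2)$. For the other SNPs, the ratio is one.

Take conditional expectations at $\theta=0$. The likelihood ratio of $\mathcal D_j$ is then $1+\theta S_j+r_j$, where $S_j=\E(\Lambda_j\mid\mathcal D_j)$. Both $S_j$ and $r_j$ are centered, and
\[
\sum_j\E r_j^2=O(m\theta^4)\to0,\qquad \sum_j\E(\theta S_j)^4=O(m\theta^4)\to0 .
\]
Expanding the logarithm shows that the log likelihood ratio is
\begin{equation}\label{lan}
um^{-1/2}\sum_jS_j-\tfrac12u^2I_p+o_p(1),\qquad I_p=(p/m)\E S_1^2=O(1),
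\end{equation}
and the sum satisfies Lyapunov's condition.

\emph{Step 4: the information $I_p$.} For any fixed square-integrable function $Y$ of the variables in Step 1,
\begin{equation}\label{usc}
\limsup\|\E(Y\mid\mathcal O_\nu)\|_2\le\|\E(Y\mid\mathcal O)\|_2 .
\end{equation}
In R1 this is immediate, because $\mathcal O_\nu=\mathcal O$. If $\nu\to\infty$, let $Y_0=Y-\E(Y\mid\mathcal O)$, and view $Y_0k_h$ as a function of $\xi$ with the other variables fixed. For any measurable $|F|\le1$, a change of variable gives
\[
|\E\{Y_0F(\mathcal O_\nu)\}|=|\E[Y_0\{F(\mathcal O_\nu)-F(\mathcal O)\}]|\le\E\int|(Y_0k_h)(\xi-\eps/\nu)-(Y_0k_h)(\xi)|\,d\xi .
\]
The right side tends to zero by continuity of translation in $L^1$ and dominated convergence. Thus $\E(Y_0\mid\mathcal O_\nu)\to0$ in $L^1$, and also in $L^2$ because its squares are uniformly integrable. This proves \eqref{usc}.

In R1 and R2, \eqref{lf} and \eqref{usc} give $\limsup I_p\le(I^{1/2}+Ch)^2$.

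In R3, fix $0<z<1$. Let $\mathcal B$ be the event that the SNP is relevant and $|g'|\le z\sigma_X$. Given $\sigma$, the subdensity of $(\hat\gamma,\hat\Gamma)$ on $\mathcal B$ is at most $Cm/p=Ce^{-\nu^2/2}$. The tails of $k_h$ show that the subdensity for irrelevant SNPs is at least
\[
c_h\exp\{-\hat\gamma^2/(2\sigma_X^2)\}(1+|\hat\Gamma|)^{-8}.
\]
Given $\mathcal B$, we have $|\hat\gamma|/\sigma_X\le z\nu+O_p(1)$ and $\hat\Gamma=O_p(\nu)$. Hence, given $\mathcal B$,
\[
P(\mathcal B\mid\mathcal D)\le\exp\{-(1-z^2)\nu^2/2+O_p(\nu)\}\xrightarrow{P}0 .
\]
The conditional Cauchy--Schwarz inequality and dominated convergence now give
\[
(p/m)\,\E\{\E(\Lambda1_{\mathcal B}\mid\mathcal D)^2\}\le(p/m)\,\E\{\Lambda^21_{\mathcal B}P(\mathcal B\mid\mathcal D)\}\to0 .
\]
For the rest of $\Lambda$, condition also on whether the SNP is relevant, which can only increase the norm, and apply \eqref{usc}. Convolution with $k_h$ does not increase Fisher information. Therefore
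\[
\limsup I_p\le\E\big[g'^2\,1\{|g'|>z\sigma_X\}\,\cI_H(v_\sigma)\big].
\]
This tends to $I$ as $h\downarrow0$ and $z\uparrow1$, because $G(|g|=\sigma_X)=0$.

\emph{Step 5: conclusion.} Given $I'>I$, take $h$ so small that $\limsup I_p<I'$. Give the statistician an additional independent $N(u\sqrt{I'-I_p},1)$ observation. By \eqref{lan}, the log likelihood ratio becomes $uY_p-u^2I'/2+o_p(1)$, with $Y_p\xrightarrow{D}N(0,I')$.

For such experiments, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vw} states that every sequence of estimators $\hat u$ satisfies
\[
\sup_{\mathcal U\subset\mathbb R\text{ finite}}\ \liminf_p\ \max_{u\in\mathcal U}\E_u\mathcal L(\hat u-u)\ge\E\mathcal L(Z/\sqrt{I'}).
\]
Apply this to $\hat u=\nu\sqrt m(\hat b-\beta_0)$, treating any external randomization as part of the data. Letting $I'\downarrow I$ proves the lower bound for every $\delta>0$. \qed

\section{Proof of Proposition~\ref{p1}}

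(a) In both cases $X$ and $R$ are independent, and $\psi_{s,t,\omega}$ is a nonzero multiple of $(e^{isX}-\E e^{isX})(e^{itR}-\E e^{itR})$. The closed span is the tensor product of the centered $L^2$ spaces of $X$ and $R$. Also, $\E(\ell\mid X,R)$ is $\E(g\mid X)$ times the location score of $R$. Projection centers the first factor, which gives both formulas.

(b) With common weights, \eqref{vu} gives, for every real $x$,
\begin{equation}\label{vre}
V_\RE\ge\frac{\sigma_Y^2+\tau^2}{\sum_jq_j(\gamma_j-x)^2}.
\end{equation}
Variance is lower semicontinuous under weak convergence, so $\liminf\tau^2\ge\tau_H^2$. For the first claim, take $x=\bar\gamma$ and use $q_j\le1$. For the second, take $x=0$. In R1 with $\lambda\to\infty$, uniform integrability gives $\sum_jq_j\gamma_j^2=o(p)$.

(c) Pass to a subsequence with $\lambda/\nu\to z\in[0,\infty]$. If $z<\sqrt{1+\eta^2}$, the irrelevant SNPs alone give $m_\lambda\ge mp^c$. Since $D\lesssim m\nu^2$, \eqref{vu} gives $m\nu^2V_\RE\gtrsim p^c/\nu^2\to\infty$. Otherwise,
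\[
\limsup\sum_jq_j\gamma_j^2/(m\nu^2)\le\E[g^21\{|g|\ge z\sigma_X\}],
\]
and \eqref{vre} with $x=0$ applies.

(d) Here $\kappa\asymp\tau^2\asymp T\asymp p^{2/5}$ and $\alpha_j^2\le\kappa$. All SNPs are selected with probability tending to one. The assumptions follow, and \eqref{vu} gives $V_\RE\asymp p^{-1}$. Take $\lambda'=0$, $t=1$, $\omega=0$ and $sp^{1/5}\to1$. Then $\varphi(1)\to1/2$, so $|d_f|\asymp p^{6/5}$. The corresponding entries of $\Omega$ are $O(p)$, and those of $\Delta_1$ are $O(Lp^{2/5})$. Thus \eqref{var} gives $J\gtrsim p^{7/5}$.

Finally, we verify the bound quoted after the proposition. If $H$ has an atom of mass $q$, the density $r$ of $H*N(0,v)$ satisfies $\cI_H(v)\ge(\int|r'|)^2\ge4\max r^2\ge2q^2/(\pi v)$. \qed

\end{document}
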